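\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\x}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\btheta}{\bm{\theta}}
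\newcommand{\bphi}{\bm{\phi}}
\newcommand{\nL}{n_{\mathrm{L}}}
\newcommand{\nU}{n_{\mathrm{U}}}
\newcommand{\sq}{\mathrm{sq}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Estimation Error Bound \\ for Semi-Supervised Ordinal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised ordinal regression learns to predict ordered labels from labeled and unlabeled data.
For this problem, Tsuchiya, Charoenphakdee, Sato, and Sugiyama constructed an unbiased risk estimator and bounded the estimation error of its minimizer under three surrogate losses.
However, their proof passes through symmetrization, the contraction lemma, a decomposition over labels, and complexity bounds for six loss classes.
In this paper, we replace these steps with one elementary inequality, which exchanges a centered loss term directly for a Rademacher term of the model.
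The only result that we quote is McDiarmid's inequality.
The proof treats the three losses together, allows arbitrary decision functions, and gives a bound that is at most half of the original one.
\end{abstract}

\section{Introduction}

In ordinal regression, the label to be predicted belongs to a finite ordered set, such as the grades of a disease or the levels of a credit rating.
A common predictor compares a real-valued score with a sequence of thresholds and is trained with a surrogate loss suited to the evaluation metric~\citep{pedregosa2017}.
When labels are scarce, one would like unlabeled inputs to contribute to this training.

One way to use them is to rewrite the risk so that a part of it becomes an expectation over unlabeled data.
This idea comes from positive-unlabeled classification~\citep{duplessis2015} and was brought to semi-supervised binary classification by \citet{sakai2017}.
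\citet{tsuchiya2021} developed it for ordinal regression.
Their main guarantee (Theorem~9 of the arXiv version, whose numbering we use) bounds the estimation error by Rademacher complexities of the model for the all-threshold, immediate-threshold, and least-squares losses.
In related work, \citet{garg2019} analyzed ordinal regression with noisy labels by applying a binary classification bound at each threshold.
More recently, \citet{hirose2026} studied general linear risk rewritings for multiclass problems and gave a covering-number bound in the limit of infinitely many unlabeled data.
Neither result contains the theorem of \citet{tsuchiya2021}.

The usual proof of a Rademacher bound has three stages~\citep{bartlett2002,mohri2018}.
Concentration reduces a uniform deviation to its mean, symmetrization with a ghost sample bounds the mean by the complexity of a loss class, and contraction passes from the loss class to the model.
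Much of the proof of \citet{tsuchiya2021} is spent on the intermediate loss classes, which differ across losses and between fixed and random labels.

Our goal is to prove their theorem without these intermediate classes.
We observe that the two-point argument of \citet{meir2003} for contraction can be applied to the centered data directly, so that no symmetrization has to precede it.
This gives one deviation bound for a sample mean, valid for every loss and label distribution under consideration.
The risk estimator is a signed combination of $2K$ such means, where $K$ is the number of classes, and adding their bounds proves the theorem.

\section{Preliminaries}
\label{sec:preliminaries}

In this section, we recall the setting of \citet{tsuchiya2021} and fix our notation.

\subsection{Ordinal Regression and Surrogate Losses}

Let $\calX\subset\R^d$ and $\calY=\{1,\dots,K\}$ with $K\ge2$.
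Let $P$ be a distribution on $\calX\times\calY$ with input marginal $P_X$, class priors $\pi_y$, and class-conditional input distributions $P_y$.
A predictor is a pair $g=(f,\btheta)\in\calG\coloneqq\calF\times\Theta$, where $\calF\subset\R^{\calX}$ is any class of \emph{decision functions} and
\[
  \Theta\coloneqq\{\btheta\in\R^{K-1}:\theta_1\le\dots\le\theta_{K-1},\ \|\btheta\|_2\le C_{\btheta}\}
\]
is the set of \emph{thresholds}.
Put $\alpha_j(\x)\coloneqq\theta_j-f(\x)$, and let $s_{j,y}$ be $+1$ for $j\ge y$ and $-1$ for $j<y$.
Given a binary loss $\ell:\R\to\R_{\ge0}$, the \emph{all-threshold} (AT), \emph{immediate-threshold} (IT), and \emph{least-squares} (LS) losses of $g$ are
\begin{align}
  \psi_g(\x,y)\coloneqq
  \begin{cases}
    \sum_{j=1}^{K-1}\ell(s_{j,y}\alpha_j(\x)) & (\text{AT}),\\[2pt]
    \sum_{j=1}^{K-1}\ind{j\in\{y-1,y\}}\,\ell(s_{j,y}\alpha_j(\x)) & (\text{IT}),\\[2pt]
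    (b_y-f(\x))^2,\quad b_y\coloneqq y+\theta_1-3/2 & (\text{LS}).
  \end{cases}
  \label{eq:losses}
\end{align}
For the LS loss, $\btheta$ is fixed and $\calG$ is identified with $\calF$.
Writing $Qv\coloneqq\int v\,\mathrm{d}Q$, we define the \emph{surrogate risk} by $\calS(g)\coloneqq P\psi_g$ and let $g^*$ minimize it over $\calG$.

\subsection{Semi-Supervised Risk Estimator}

We observe $\nL$ i.i.d.\ pairs $(\x^{\mathrm{L}}_i,y_i)$ from $P$ and $\nU$ i.i.d.\ inputs $\x^{\mathrm{U}}_i$ from $P_X$.
The labeled inputs of class $y$ are denoted by $\x^y_1,\dots,\x^y_{n_y}$, so the counts $n_y$ are random.
For fixed $k\in\calY$ and $\gamma\in[0,1]$, the estimator of \citet{tsuchiya2021} is
\begin{align}
  \hat{\calS}(g)
  &\coloneqq
  \gamma\Bigg(
    \sum_{y\ne k}\frac{\pi_y}{n_y}\sum_{i=1}^{n_y}\big(\psi_g(\x^y_i,y)-\psi_g(\x^y_i,k)\big)
    +\frac1{\nU}\sum_{i=1}^{\nU}\psi_g(\x^{\mathrm{U}}_i,k)
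  \Bigg)
  \nonumber\\
  &\qquad+\frac{1-\gamma}{\nL}\sum_{i=1}^{\nL}\psi_g(\x^{\mathrm{L}}_i,y_i).
  \label{eq:estimator}
\end{align}
Let $\hat g$ minimize $\hat{\calS}$ over $\calG$.
The \emph{estimation error} is $\calS(\hat g)-\calS(g^*)$, and it will be bounded in terms of the following quantity.

\begin{definition}[Expected Rademacher complexity]
For a class $\calA$ of real functions and a distribution $\mu$ on their domain,
\[
  \Rad(\calA;n,\mu)\coloneqq\E_{Z_1,\dots,Z_n}\E_{\sigma_1,\dots,\sigma_n}\sup_{a\in\calA}\frac1n\sum_{i=1}^n\sigma_i a(Z_i)\in[0,\infty],
\]
where the $Z_i\sim\mu$ and the uniform signs $\sigma_i\in\{\pm1\}$ are all independent.
\end{definition}

The relevant classes are $\calF$, $\sq\circ\calF\coloneqq\{f^2:f\in\calF\}$, and $\calA_j\coloneqq\{\theta_j-f:(f,\btheta)\in\calG\}$ for $1\le j\le K-1$.
We also set $\calA_0=\calA_K=\{0\}$.

\medskip
\noindent\textbf{Conventions.}
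As is implicit in the original theorem, the minimizers are assumed to exist and the suprema to be measurable.
Terms with coefficient zero are omitted.
If a remaining term of~\eqref{eq:estimator} has $n_y=0$, the estimator is undefined; the error bound is then read as $+\infty$ and counted as satisfied.

\section{Proposed Approach}
\label{sec:approach}

In this section, we state the two lemmas on which the proof rests.

\medskip
\noindent\textbf{Direct Replacement.}
The first lemma compares the deviation of one family of functions with the complexity of any family having larger increments.

\begin{lemma}[Replacement]
\label{lem:replacement}
Let $\hat Q$ be the empirical distribution of $n$ i.i.d.\ draws from a distribution $Q$ on $\calZ$.
Let $v_g,a_g:\calZ\to\R$ for $g\in\calG$, where the $v_g$ are uniformly bounded and
\begin{align}
  |v_g(z)-v_h(z)|\le|a_g(z)-a_h(z)|\qquad(g,h\in\calG,\ z\in\calZ).
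  \label{eq:increments}
\end{align}
Then, $\E\sup_{g}(Q-\hat Q)v_g\le2\,\Rad(\{a_g:g\in\calG\};n,Q)$.
\end{lemma}

This inequality is the known consequence of symmetrization followed by contraction.
Appendix~\ref{app:replacement} proves it without either of them, by replacing the terms $Qv_g-v_g(Z_i)$ with $2\sigma_ia_g(Z_i)$ one at a time.
Since~\eqref{eq:increments} is a pointwise condition, $v_g$ may depend on the label even when $a_g$ does not.

\medskip
\noindent\textbf{Deviation of One Sample Mean.}
Each loss in~\eqref{eq:losses} has the form
\begin{align}
  \psi_g(\x,y)=\sum_j\varphi_{j,y}(a_{j,g}(\x)),\qquad\text{where $\varphi_{j,y}$ is $L_{j,y}$-Lipschitz},
  \label{eq:additive}
\end{align}
with the entries of Table~\ref{tab:losses}.
For a nonempty set of labels $I\subset\calY$ and an input distribution $\mu$, define
\begin{align}
  B_I(n,\mu)\coloneqq\sum_j\Big(\max_{y\in I}L_{j,y}\Big)\,\Rad(\{a_{j,g}:g\in\calG\};n,\mu),
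  \qquad B_y\coloneqq B_{\{y\}}.
  \label{eq:B}
\end{align}

\begin{table}[t]
\centering
\caption{The three losses in the form~\eqref{eq:additive}, for a $\rho$-Lipschitz binary loss $\ell$.}
\label{tab:losses}
\medskip
\begin{tabular}{ccccc}
\toprule
Loss & $j$ & $a_{j,g}$ & $\varphi_{j,y}(t)$ & $L_{j,y}$\\
\midrule
AT & $1,\dots,K-1$ & $\alpha_j$ & $\ell(s_{j,y}t)$ & $\rho$\\
IT & $1,\dots,K-1$ & $\alpha_j$ & $\ind{j\in\{y-1,y\}}\,\ell(s_{j,y}t)$ & $\rho\,\ind{j\in\{y-1,y\}}$\\
LS & $1$ & $f$ & $b_y^2-2b_yt$ & $2|b_y|$\\
   & $2$ & $f^2$ & $t$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[One sample mean]
\label{lem:mean}
Suppose that $\psi_g\le C_\psi$ on $\calX\times\calY$ for all $g\in\calG$ and, for the AT and IT losses, that $\ell$ is $\rho$-Lipschitz.
Let $Q$ be a distribution on $\calX\times I$ with input marginal $\mu$, and let $\hat Q$ be the empirical distribution of $n$ i.i.d.\ draws from $Q$.
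Then, for each $\tau\in\{\pm1\}$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{align}
  \sup_{g\in\calG}\tau\,(Q-\hat Q)(\psi_g-\psi_{g^*})
  \le2B_I(n,\mu)+C_\psi\sqrt{\frac{2\ln(1/\eta)}{n}}.
  \label{eq:mean}
\end{align}
\end{lemma}

Appendix~\ref{app:mean} derives this from Lemma~\ref{lem:replacement} and McDiarmid's inequality.
The sign $\tau$ accommodates the terms that are subtracted in~\eqref{eq:estimator}.

\section{Theoretical Analysis}
\label{sec:theory}

In this section, we state the estimation error bound, check that it implies the original theorem, and compare the proofs.

\subsection{Estimation Error Bound}

Applying Lemma~\ref{lem:mean} to each sample mean in~\eqref{eq:estimator} yields the following theorem.

\begin{theorem}[General decision functions]
\label{thm:main}
Suppose that $\psi_g\le C_\psi$ on $\calX\times\calY$ for all $g\in\calG$ and, for the AT and IT losses, that $\ell$ is $\rho$-Lipschitz.
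Fix $k\in\calY$, $\gamma\in[0,1]$, and $\delta\in(0,1]$.
With probability at least $1-\delta$,
\begin{align}
  &\calS(\hat g)-\calS(g^*)\nonumber\\
  &\le
  2\gamma\Bigg(\sum_{y\ne k}\pi_y\big(B_y(n_y,P_y)+B_k(n_y,P_y)\big)+B_k(\nU,P_X)\Bigg)
  +2(1-\gamma)B_{\calY}(\nL,P_X)
  \nonumber\\
  &\qquad+\sqrt2\,C_\psi
  \Bigg(\gamma\Bigg(2\sum_{y\ne k}\frac{\pi_y}{\sqrt{n_y}}+\frac1{\sqrt{\nU}}\Bigg)+\frac{1-\gamma}{\sqrt{\nL}}\Bigg)
  \sqrt{\ln\frac{2K}{\delta}}.
  \label{eq:main}
\end{align}
Here, with the arguments $(n,\mu)$ suppressed, definition~\eqref{eq:B} reads
\begin{align*}
  B_y&=
  \begin{cases}
    \rho\sum_{j=1}^{K-1}\Rad(\calA_j) & (\text{AT}),\\
    \rho\,(\Rad(\calA_{y-1})+\Rad(\calA_y)) & (\text{IT}),\\
    2|b_y|\,\Rad(\calF)+\Rad(\sq\circ\calF) & (\text{LS}),
  \end{cases}
  \\
  B_{\calY}&=
  \begin{cases}
    \rho\sum_{j=1}^{K-1}\Rad(\calA_j) & (\text{AT and IT}),\\
    2\max_y|b_y|\,\Rad(\calF)+\Rad(\sq\circ\calF) & (\text{LS}).
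  \end{cases}
\end{align*}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\begin{remark}
Theorem~9 of \citet{tsuchiya2021} follows by enlarging the right-hand side of~\eqref{eq:main} in three ways: multiply it by $2$, replace $2K$ with $2(K+1)$ in the logarithm, and replace $B_{\calY}$ with their quantity
\[
  \Rad_{\mathrm{UB}}=
  \begin{cases}
    \rho K\sum_{j=1}^{K-1}\Rad(\calA_j)=KB_{\calY} & (\text{AT}),\\
    \rho\sum_{y\in\calY}(\Rad(\calA_{y-1})+\Rad(\calA_y))=2B_{\calY} & (\text{IT}),\\
    2(K+|\theta_1-3/2|)\,\Rad(\calF)+\Rad(\sq\circ\calF)\ge B_{\calY} & (\text{LS}).
  \end{cases}
\]
Their $\Rad^{(y)}_{\mathrm{UB}}$ equals $B_y$, and the distributions displayed in~\eqref{eq:main}, which their notation suppresses, are those used in their proof.
They assume that the loss is bounded for all $\bm{\alpha}\in\R^{K-1}$.
We need this only at the values attained by the model, a form of the assumption that the LS and logistic losses can satisfy.
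\end{remark}

Next, consider the linear-in-parameter class $\calF=\{\x\mapsto\bw^\top\bphi(\x):\|\bw\|_2\le C_{\bw}\}$, where $\bphi$ is a fixed feature map with $\|\bphi(\x)\|_2\le C_{\bphi}$.
Put $M\coloneqq C_{\bw}C_{\bphi}$.

\begin{corollary}[Linear-in-parameter models]
\label{cor:linear}
For this class, under the assumptions of Theorem~\ref{thm:main}, inequality~\eqref{eq:main} remains valid with $B_y(n,\mu)$ replaced by $c_y/\sqrt n$ and $B_{\calY}(n,\mu)$ by $c/\sqrt n$, where
\begin{align*}
  c_y&=\rho(K-1)(C_{\btheta}+M), & c&=\rho(K-1)(C_{\btheta}+M) && (\text{AT}),\\
  c_y&=2\rho(C_{\btheta}+M), & c&=\rho(K-1)(C_{\btheta}+M) && (\text{IT}),\\
  c_y&=2|b_y|M+M^2, & c&=\max\nolimits_y c_y && (\text{LS}).
\end{align*}
\end{corollary}

The computation is in Appendix~\ref{app:linear}.
When the features include the constant $1$ for a bias, we have $C_{\bphi}\ge1$ and hence $C_{\btheta}+M\le(C_{\btheta}+C_{\bw})C_{\bphi}$.
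The constants are then no larger than those in Corollary~11 of \citet{tsuchiya2021}.

\subsection{Comparison with Existing Proofs}

\noindent\textbf{Steps Removed.}
Appendices~D and~E of \citet{tsuchiya2021} use three two-sided deviation lemmas based on symmetrization, three complexity bounds for fixed labels, a lemma that decomposes a loss class over labels, and three complexity bounds for random labels.
They quote both McDiarmid's inequality and the contraction lemma of \citet{ledoux1991}.
In the present proof, the complexity of a loss class is never formed.
Fixed and random labels are the cases $I=\{y\}$ and $I=\calY$ of one lemma, and the losses are distinguished only by their entries in Table~\ref{tab:losses}.

The shortest alternative that we can assemble from the literature combines McDiarmid's inequality, symmetrization, and the coordinatewise contraction inequality of \citet{meir2003}.
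It can reach the same constants, but it needs a ghost-sample argument followed by an induction over the sample.
Lemma~\ref{lem:replacement} needs only the induction, with one more line in the inductive step.

\medskip
\noindent\textbf{Ideas Borrowed.}
The passage to a supremum over pairs, and the removal of an absolute value by exchanging the pair, are due to \citet{meir2003}; see also \citet{maurer2016}.
Exchanging one loss term at a time for a Rademacher term is familiar from relaxations in online learning~\citep{rakhlin2012}.
Splitting an ordinal loss over thresholds appears in \citet{li2007}, \citet{garg2019}, and \citet{tsuchiya2021}.
The expansion of the LS loss and the unbiasedness identity in Appendix~\ref{app:main} are also from the last paper.
Working with the excess loss $\psi_g-\psi_{g^*}$, which saves the factor $2$, is standard~\citep[e.g.,][]{bartlett2006}.

\section{Conclusions}

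We gave a short proof of the estimation error bound of \citet{tsuchiya2021} for all three surrogate losses and general decision functions.
One replacement step took the place of symmetrization, contraction, and the analysis of the loss classes.
The resulting bound is at most half of the original, and its supervised complexity term for the AT loss is smaller by a further factor of $K$.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2006)]{bartlett2006}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe.
Convexity, classification, and risk bounds.
\emph{Journal of the American Statistical Association}, 101:138--156, 2006.

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[du~Plessis et~al.(2015)]{duplessis2015}
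M.~C. du~Plessis, G.~Niu, and M.~Sugiyama.
Convex formulation for learning from positive and unlabeled data.
In \emph{ICML}, 2015.

\bibitem[Garg and Manwani(2019)]{garg2019}
B.~Garg and N.~Manwani.
Robust deep ordinal regression under label noise.
arXiv:1912.03488, 2019.

\bibitem[Hirose et~al.(2026)]{hirose2026}
Y.~Hirose, H.~Irobe, and T.~Kanamori.
Generalized distribution-free semi-supervised learning with risk rewrite.
arXiv:2607.11947, 2026.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem[Li and Lin(2007)]{li2007}
L.~Li and H.-T. Lin.
Ordinal regression by extended binary classification.
In \emph{Advances in Neural Information Processing Systems 19}, 2007.

\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer.
A vector-contraction inequality for Rademacher complexities.
In \emph{ALT}, 2016. arXiv:1605.00251.

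\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Meir and Zhang(2003)]{meir2003}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Mohri et~al.(2018)]{mohri2018}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}.
MIT Press, second edition, 2018.

\bibitem[Pedregosa et~al.(2017)]{pedregosa2017}
F.~Pedregosa, F.~Bach, and A.~Gramfort.
On the consistency of ordinal regression methods.
\emph{Journal of Machine Learning Research}, 18(55):1--35, 2017.

\bibitem[Rakhlin et~al.(2012)]{rakhlin2012}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and localize: From value to algorithms.
arXiv:1204.0870, 2012.

\bibitem[Sakai et~al.(2017)]{sakai2017}
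T.~Sakai, M.~C. du~Plessis, G.~Niu, and M.~Sugiyama.
Semi-supervised classification based on classification from positive and unlabeled data.
In \emph{ICML}, 2017.

\bibitem[Tsuchiya et~al.(2021)]{tsuchiya2021}
T.~Tsuchiya, N.~Charoenphakdee, I.~Sato, and M.~Sugiyama.
Semi-supervised ordinal regression based on empirical risk minimization.
\emph{Neural Computation}, 33(12), 2021. arXiv:1901.11351, first posted in January 2019.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:replacement}}
\label{app:replacement}

\begin{proof}
Fix $g_0\in\calG$.
Subtracting $v_{g_0}$ from every $v_g$ and $a_{g_0}$ from every $a_g$ changes neither~\eqref{eq:increments} nor either side of the claim, so we may assume $v_{g_0}=a_{g_0}=0$.
Every supremum below is then nonnegative, and its expectation is well defined in $[0,\infty]$.

Let $Z\sim Q$ and let $\sigma$ be an independent uniform sign.
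For any real numbers $(u_g)_{g\in\calG}$ with $u_{g_0}=0$,
\begin{align}
  \E\sup_g\{u_g+Qv_g-v_g(Z)\}
  &\le\sup_g\Big\{\frac{u_g}2+Qv_g\Big\}+\E\sup_h\Big\{\frac{u_h}2-v_h(Z)\Big\}
  \nonumber\\
  &\le\E\sup_{g,h}\Big\{\frac{u_g+u_h}2+v_g(Z)-v_h(Z)\Big\}
  \nonumber\\
  &\le\E\sup_{g,h}\Big\{\frac{u_g+u_h}2+a_g(Z)-a_h(Z)\Big\}
  \nonumber\\
  &=\E\sup_g\{u_g+2\sigma a_g(Z)\}.
  \label{eq:step}
\end{align}
The first line splits the supremum, and the second uses $\sup\E\le\E\sup$.
The third follows from~\eqref{eq:increments}, where the absolute value can be dropped because $u_g+u_h$ is symmetric in $g$ and $h$.
The last is seen by averaging over $\sigma=\pm1$.

Now let $Z_1,\dots,Z_n$ be the sample, take independent uniform signs $\sigma_1,\dots,\sigma_n$, and put
\[
  T_m\coloneqq\E\sup_g\Bigg\{\sum_{i\le m}2\sigma_ia_g(Z_i)+\sum_{i>m}\big(Qv_g-v_g(Z_i)\big)\Bigg\}.
\]
Condition on $(Z_i,\sigma_i)_{i\ne m}$ and apply~\eqref{eq:step}, with $u_g$ equal to the sum of the terms with $i\ne m$.
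This gives $T_{m-1}\le T_m$.
Hence $T_0/n\le T_n/n$, which is the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:mean}}
\label{app:mean}

We use the bounded differences inequality in the following form.

\begin{lemma}[\citealp{mcdiarmid1989}]
\label{lem:mcdiarmid}
Let $D$ be a measurable real function of $n$ independent random variables that changes by at most $c$ when any one of them is changed.
For $\eta\in(0,1)$, we have $D\le\E D+c\sqrt{n\ln(1/\eta)/2}$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $D$ be the left-hand side of~\eqref{eq:mean}.
Since $\psi_g-\psi_{g^*}$ takes values in $[-C_\psi,C_\psi]$, Lemma~\ref{lem:mcdiarmid} applies with $c=2C_\psi/n$.
It remains to show that $\E D\le2B_I(n,\mu)$.

Put $v_{j,g}(\x,y)\coloneqq\tau\varphi_{j,y}(a_{j,g}(\x))$.
These functions are uniformly bounded: the summands of the AT and IT losses lie in $[0,C_\psi]$, and for the LS loss $|f|\le|b_1|+\sqrt{C_\psi}$.
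For each $j$, they satisfy~\eqref{eq:increments} on $\calX\times I$ with $a_g=(\max_{y\in I}L_{j,y})\,a_{j,g}$.
As $(Q-\hat Q)\psi_{g^*}$ has mean zero, \eqref{eq:additive} and Lemma~\ref{lem:replacement} give
\[
  \E D=\E\sup_g\sum_j(Q-\hat Q)v_{j,g}
  \le\sum_j\E\sup_g(Q-\hat Q)v_{j,g}
  \le2B_I(n,\mu).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $\mu^{(y)}$ for the law of $(X,y)$ when $X\sim\mu$.
By~\eqref{eq:estimator}, $\hat{\calS}(g)=\sum_{r=1}^{2K}w_r\hat Q_r\psi_g$, where the $\hat Q_r$ are the empirical distributions of the following samples.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccc}
\toprule
 & Weight $w_r$ & Sample & Size & Law $Q_r$ & Labels $I$\\
\midrule
for each $y\ne k$ & $\gamma\pi_y$ & $(\x^y_i,y)$ & $n_y$ & $P_y^{(y)}$ & $\{y\}$\\
for each $y\ne k$ & $-\gamma\pi_y$ & $(\x^y_i,k)$ & $n_y$ & $P_y^{(k)}$ & $\{k\}$\\
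once & $\gamma$ & $(\x^{\mathrm{U}}_i,k)$ & $\nU$ & $P_X^{(k)}$ & $\{k\}$\\
once & $1-\gamma$ & $(\x^{\mathrm{L}}_i,y_i)$ & $\nL$ & $P$ & $\calY$\\
\bottomrule
\end{tabular}
\end{center}
Since $P_X-\sum_{y\ne k}\pi_yP_y=\pi_kP_k$, we have $\sum_rw_rQ_r=\gamma\sum_{y\in\calY}\pi_yP_y^{(y)}+(1-\gamma)P=P$.
Together with $\hat{\calS}(\hat g)\le\hat{\calS}(g^*)$, this gives
\begin{align}
  \calS(\hat g)-\calS(g^*)
  &\le\sum_rw_r(Q_r-\hat Q_r)(\psi_{\hat g}-\psi_{g^*})
  \nonumber\\
  &\le\sum_r|w_r|\,\sup_g\,\operatorname{sign}(w_r)\,(Q_r-\hat Q_r)(\psi_g-\psi_{g^*}).
  \label{eq:sum}
\end{align}
Apply Lemma~\ref{lem:mean} to each supremum with $\tau=\operatorname{sign}(w_r)$ and $\eta=\delta/(2K)$.
For the last two rows of the table, it applies as stated.
For the first two, apply it conditionally on $y_1,\dots,y_{\nL}$, given which $n_y$ is fixed and the $\x^y_i$ are i.i.d.\ from $P_y$; averaging over the labels keeps each failure probability at most $\eta$.
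By the union bound, which needs no independence between the samples, all these bounds hold with probability at least $1-\delta$.
Substituting them into~\eqref{eq:sum} gives~\eqref{eq:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor:linear}}
\label{app:linear}

\begin{proof}
For vectors $\bm{\xi}_1,\dots,\bm{\xi}_n$ of Euclidean norm at most $R$, the Cauchy--Schwarz inequality gives
\[
  \E_\sigma\sup_{\|\bm{u}\|_2\le W}\frac1n\sum_i\sigma_i\langle\bm{u},\bm{\xi}_i\rangle
  \le\frac Wn\Big(\E_\sigma\Big\|\sum_i\sigma_i\bm{\xi}_i\Big\|_2^2\Big)^{1/2}
  \le\frac{WR}{\sqrt n}.
\]
Apply this to $f=\langle\bw,\bphi\rangle$, to the constant function $\theta_j$, and to $f^2=\langle\bw\otimes\bw,\bphi\otimes\bphi\rangle$.
For every $\mu$, we obtain
\[
  \Rad(\calF;n,\mu)\le\frac{M}{\sqrt n},\qquad
  \Rad(\calA_j;n,\mu)\le\frac{C_{\btheta}+M}{\sqrt n},\qquad
  \Rad(\sq\circ\calF;n,\mu)\le\frac{M^2}{\sqrt n}.
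\]
Inserting these into the formulas for $B_y$ and $B_{\calY}$ in Theorem~\ref{thm:main} proves the corollary.
\end{proof}

\end{document}
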